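\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newcommand{\ve}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Wn}{\mathsf{W}}
\newcommand{\We}{W_{\varepsilon,c}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\osc}{osc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rmq}{Remark}
\newtheorem{algo}{Algorithm}

\title{Optimal Time Sinkhorn Potentials\\ from Positive Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive random features make entropic optimal transport between $n$ points solvable in time linear in $n$. If the contribution of one feature is at most $\psi$ times its mean, Scetbon and Cuturi approximate the value to accuracy $\delta$ in $\tilde\OO(n\psi^2\|C\|_\infty^4/(\ve\delta^3))$ operations, where $C$ is the cost matrix and $\ve$ the regularization. We compute the value, together with $\delta$-optimal dual potentials, in $(n\psi\ve/\delta+\psi\ve^2/\delta^2)^{1+o(1)}$ operations, up to logarithmic factors. We prove a matching lower bound, simultaneously in $n$, $\psi$, $\ve$ and $\delta$, for all algorithms that access the kernel through its features. When only the value is wanted, a multilevel method runs in time almost linear in $\min\{n\psi+\psi^4\ve^2/\delta^2,\ \psi^2\Lambda^2/\delta^2\}$ after one pass over the weights, where $\Lambda\ge\ve$ bounds the range of the cost. This second bound is optimal except for its powers of $\psi$. No smoothness of the features is needed.
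\end{abstract}

\section{Introduction}
Entropic regularization reduces optimal transport (OT) to scaling the rows and columns of a Gibbs kernel $K=\exp(-C/\ve)$ \cite{cuturi,pc}. This matrix has $n^2$ entries, so large problems require a cheaper description of it. Low-rank approximation by the Nystr\"om method is one such description \cite{abrn}, but it must be accurate enough to keep every entry positive.

\textbf{Positive features: one kernel for the whole task.}
Scetbon and Cuturi \cite{sc} consider kernels that are expectations of products of positive features. They replace $K$ by an average $K_\theta$ of $r$ random features, which is positive by construction. Their main result \cite[Theorem 3.1]{sc} takes $r$ of order $\psi^2/\delta^2$, where $\psi$ bounds the ratio of a feature product to its mean. It then runs Sinkhorn's algorithm on $K_\theta$ and obtains the regularized OT value to accuracy $\delta$ in $\tilde\OO(n\psi^2\|C\|_\infty^4/(\ve\delta^3))$ operations.

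\textbf{Faster solvers and smaller problems.}
Several lines of work bear on this bound. Sinkhorn's algorithm converges geometrically, at a rate that may be exponentially poor in $\|C\|_\infty/\ve$ \cite{fl} and is good under density or spectral hypotheses \cite{he1,he2}. Newton methods \cite{cmtv,alow} and flow algorithms \cite{chen,brand} scale an explicitly given matrix to high accuracy, the latter in time $n^{2+o(1)}$. Other features \cite{performer} and coupled sampling \cite{reid} lower the variance of particular kernel estimators. Sparsification \cite{spar} and coresets \cite{kokot} use direct access to the cost. Finally, order $\delta^{-2}$ sampled points determine the value \cite{rs,stromme}, although the kernel of the sampled problem then has order $\delta^{-4}$ entries. To our knowledge, the complexity of the problem in \cite{sc} has remained open. A better solver alone cannot settle it: estimating the value from a single $K_\theta$ requires factors of size $\Omega(n\psi\ve^2/\delta^2)$ in the worst case (Remark~\ref{rmq:plugin}).

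\textbf{Using features at several accuracies.}
A relative error $s$ in the kernel can move the value by $\ve s$, but it makes the optimal potentials only $\OO(\ve s^2)$-suboptimal. We therefore optimize with few features and then evaluate the dual objective by a separate Monte Carlo step, whose cost does not grow with $n$. For the value alone we go further, and use coarse kernels on many points and fine kernels on few.

\textbf{Our contributions} are summarized in Table~\ref{tab}. \textit{(i)} We scale a kernel given by positive factors in time almost linear in the size of the factors. \textit{(ii)} We give faster algorithms for the potentials and for the value, under only the first of the two assumptions of \cite{sc}. \textit{(iii)} We prove lower bounds. They match the first algorithm in every polynomial factor, and the second up to powers of $\psi$.

\begin{table}[h]
\centering\small
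\begin{tabular}{llll}
\toprule
 & Output & Operations & Lower bound (Thm.~\ref{thm:lower})\\
\midrule
\cite{sc} & value & $n\psi^2\|C\|_\infty^4\delta^{-3}$ & \\
\cite{sc}, accelerated & value & $n\psi^2A_\theta\,\delta^{-5/2}$ & \\
Thm.~\ref{thm:main}(i) & value, potentials & $n\psi\delta^{-1}+\psi\delta^{-2}$ & $n\psi\delta^{-1}+\psi\delta^{-2}$\\
Thm.~\ref{thm:main}(ii) & value & $\min\{n\psi+\psi^4\delta^{-2},\psi^2\Lambda^2\delta^{-2}\}$ & $\min\{n\psi+\psi\delta^{-2},\psi\Lambda^2\delta^{-2}\}$\\
\bottomrule
\end{tabular}
\caption{Bounds in units where $\ve=1$, without logarithmic and subpolynomial factors and without the time to read the weights. $A_\theta$ is the Euclidean norm of a dual solution.\label{tab}}
\end{table}

\paragraph{Notations.}
Quotients, logarithms and exponentials of arrays are entrywise, as are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We write $\osc(h)=\max h-\min h$. The matrix $A[f,g]=(e^{f_i}A_{ij}e^{g_j})_{ij}$ is called a \emph{scaling} of $A$, and its \emph{mass} is the sum of its entries. With $\tau$ the failure probability, $\OO^*(T)$ stands for $T^{1+o(1)}\log^{\OO(1)}(3\Lambda/(\delta\tau))$. The term $o(1)$ tends to zero as $T\to\infty$, uniformly in all parameters.

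\section{Regularized Optimal Transport}
\paragraph{Primal Formulation.}
Let $\mu=\sum_ia_i\delta_{x_i}$ and $\nu=\sum_jb_j\delta_{y_j}$ be probability measures on $\mathcal X$, each given by a list of at most $n$ points with positive weights. Repeated points are kept as separate atoms. Let $\Pi(a,b)$ be the set of couplings. For a positive matrix $A$ put
\[
\Wn(A;a,b)=\min_{P\in\Pi(a,b)}\dotp{P}{\log(P/A)},
\]
abbreviated to $\Wn(A)$ when the weights are clear. The minimizer $P_A$ is the unique scaling of $A$ in $\Pi(a,b)$ \cite[\S4]{pc}. For $C=(c(x_i,y_j))_{ij}$ and $K=e^{-C/\ve}$, the value studied in \cite{sc} is $\We(\mu,\nu)=\ve\Wn(K)$. The Sinkhorn divergence is a linear combination of three such values.

\paragraph{Dual Formulation.}
We have $\Wn(A)=\max_{f,g}D_A(f,g)$, where
\[
D_A(f,g)=\dotp af+\dotp bg+1-\sum_{ij}A[f,g]_{ij}.
\]
The maximizers are the pairs with $A[f,g]\in\Pi(a,b)$. Expanding the relative entropy shows that, whenever $A[f,g]$ has mass one,
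\begin{equation}\label{eq:gap}
\Wn(A)-D_A(f,g)=\kl(P_A\|A[f,g]).
\end{equation}
We call $(f,g)$ \emph{$\delta$-optimal potentials} if $\ve D_K(f,g)\ge\We-\delta$. This condition concerns the true kernel $K$.

\paragraph{Operations.}
An arithmetic operation on reals, a comparison, an exponential, a logarithm, a random draw and a feature evaluation each count as one operation.

\section{Optimal Time Sinkhorn with Positive Features}

\subsection{Scaling a factored kernel in almost-linear time}
Let $A=\xi^T\zeta$, where $\xi$ and $\zeta$ are positive matrices with $r$ rows and at most $n$ columns. The first result solves the whole scaling problem for $A$ at almost the cost of one Sinkhorn iteration. See Appendix~\ref{app:solver} for the proof.

\begin{prop}\label{prop:solver}
Let $Q\ge\max\{1,\osc(\log A)\}$ and $0<\eta\le1$. Given $\xi,\zeta,a,b,Q,\eta$, a deterministic algorithm finds $(f,g)$ such that $A[f,g]$ has mass one and $D_A(f,g)\ge\Wn(A)-\eta$, in $(nr)^{1+o(1)}\log^{\OO(1)}(3Q/\eta)$ operations.
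\end{prop}

The entries of $A$ are sums over paths from rows through features to columns. The entropy of a path measure is not a sum of convex functions of its arc flows, so the convex flow algorithm of \cite{chen} does not apply directly to this graph. We show that the dual objective lies between two rescalings of an arc-separable function. Iterative refinement, in the manner of \cite{akps}, then reduces the problem to logarithmically many minimum-cost flows.

\subsection{Approximation with few Positive Features}
As in \cite{sc}, let $\rho$ be a probability measure on $\mathcal U$, let $\varphi:\mathcal X\times\mathcal U\to(0,\infty)^p$ with $p$ fixed, and set
\[
k(x,y)=\int\varphi(x,u)^T\varphi(y,u)\,d\rho(u),\qquad c=-\ve\log k.
\]
\begin{assump}\label{ass}
There is a known $\psi\ge1$ such that $\varphi(x,u)^T\varphi(y,u)\le\psi\,k(x,y)$ for all $x,y,u$.
\end{assump}
The upper bounds use this only for the pairs $(x_i,y_j)$. For them we may assume $p=1$: include a uniformly random coordinate in $u$ and multiply that coordinate of $\varphi$ by $\sqrt p$, which replaces $\psi$ by $p\psi$. For $\theta=(u_1,\dots,u_r)\sim\rho^{\otimes r}$ let
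\[
(K_\theta)_{ij}=\frac1r\sum_{l=1}^r\varphi(x_i,u_l)\varphi(y_j,u_l).
\]
Let $\Lambda\ge\max\{\ve,\osc(C)\}$ be given. Our main result is proved in Appendix~\ref{app:approx}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $0<\delta\le\ve$ and $0<\tau<1$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:one} uses
\[
\OO^*\Big(\frac{n\psi\ve}{\delta}+\frac{\psi\ve^2}{\delta^2}\Big)
\]
operations. With probability at least $1-\tau$ it returns a number $\widehat W$ with $|\widehat W-\We|\le\delta$, $\delta$-optimal potentials, and a factored matrix $M$ of mass one with $\ve\kl(P_K\|M)\le\delta$.
\item[(ii)] After $\OO(n)$ operations on the weights alone, the median of $\OO(\log(2/\tau))$ runs of Algorithm~\ref{alg:two} is computed in
\[
\OO^*\Big(\min\Big\{n\psi+\frac{\psi^4\ve^2}{\delta^2},\ \frac{\psi^2\Lambda^2}{\delta^2}\Big\}\Big)
\]
operations. It is within $\delta$ of $\We$ with probability at least $1-\tau$.
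\end{enumerate}
\end{thm}

For $\delta>\ve$ one can run the algorithms with $\delta=\ve$. In (i), and in the first bound of (ii), the range of the cost enters only through its logarithm. From now on we write
\[
\eta=\delta/\ve,\qquad Q=\Lambda/\ve+2.
\]

\paragraph{Potentials.}
Part (i) rests on the following second-order estimate, proved in Appendix~\ref{app:second}.

\begin{prop}\label{prop:second}
Let $\|\log(A/K)\|_\infty\le s\le1$. Suppose that $M=A[f,g]$ has mass one and $D_A(f,g)\ge\Wn(A)-\eta'$. Then
\[
\Wn(K)-D_K(f,g)\le2\eta'+\tfrac32s^2,\qquad \kl(P_K\|M)\le\eta'+s^2.
\]
\end{prop}

It remains to estimate one number, the mass of $K[f,g]$. This plays the role of a one-step correction in statistics \cite{vdv}.

\begin{algo}\label{alg:one}
Set $r=\lceil72\psi\eta^{-1}\log(6n^2/\tau)\rceil$ and $N=\lceil12\eta^{-1}\log(6/\tau)\rceil$.
\begin{enumerate}
\item Draw $r$ features and apply Proposition~\ref{prop:solver} to $A=K_\theta$ with accuracy $\eta/8$. Let $M=A[f,g]$.
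\item Draw $N$ independent pairs $(I_k,J_k)$ from $M$. For each $k$, let $\widehat K_k$ be the estimate of $K_{I_kJ_k}$ given by $r$ fresh features. Put $\widehat Z=N^{-1}\sum_k\widehat K_k/A_{I_kJ_k}$.
\item Return $(f,g)$, $M$ and $\widehat W=\ve(\dotp af+\dotp bg+1-\widehat Z)$.
\end{enumerate}
\end{algo}

\paragraph{Value.}
For part (ii) we subsample the points in a way that keeps the current solution exactly optimal. Let $M$ be a scaling of $A$ of mass one, with marginals $(\bar a,\bar b)$. Draw $I_1,\dots,I_N\sim\bar a$ and $J_1,\dots,J_N\sim\bar b$ independently, and put
\begin{equation}\label{eq:sub}
\widehat M_{kl}=\frac{M_{I_kJ_l}}{N^2\,\bar a_{I_k}\bar b_{J_l}},\qquad Z=\sum_{kl}\widehat M_{kl}.
\end{equation}
Give the sampled points the weights $(a',b')$ equal to the \emph{marginals of $\widehat M/Z$}. Write $A'=(A_{I_kJ_l})_{kl}$ and $K'=(K_{I_kJ_l})_{kl}$. Since $\widehat M/Z$ is an explicit scaling of $A'$, the value $\Wn(A';a',b')$ is known exactly. Nonlinear multigrid adjusts the right-hand side of a coarse problem for a similar purpose \cite{brandt}. With these weights, the sampling error in the correction from $A$ to $K$ is proportional to the error of $A$. See Appendix~\ref{app:sub} for the proof.

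\begin{prop}\label{prop:sub}
Let Assumption~\ref{ass} hold with $p=1$. Suppose that either
\begin{enumerate}
\item[(a)] $\|\log(A/K)\|_\infty\le s\le1$ and $H=\min\{4Q,122\psi\}$, or
\item[(b)] $A$ is a constant matrix, $s=1$ and $H=4Q$.
\end{enumerate}
Let $\Gamma=\Wn(K;\bar a,\bar b)-\Wn(A;\bar a,\bar b)$ and $\Gamma'=\Wn(K';a',b')-\Wn(A';a',b')$. Then
\[
\EE|\Gamma'-\Gamma|\le80Hs\sqrt{\psi/N}.
\]
\end{prop}

Case (b) is an analogue of \cite[Theorem 2]{stromme}, with $\psi$ in place of a covering number. The factor $s$ in case (a) lets us halve the number of points whenever the number of features doubles, as in multilevel Monte Carlo \cite{giles}.

\begin{algo}\label{alg:two}
Set $L=\lceil\log_2(1/\eta)\rceil+2$, $\eta'=(\eta/(16QL))^2$, $H_0=4Q$, and $H_t=\min\{4Q,122\psi\}$ for $t\ge1$. Put
\[
s_t=2^{-t/2},\qquad N_{t+1}=\big\lceil\psi\,(1600LH_ts_t/\eta)^2\big\rceil .
\]
Start from the input measures. Do the following for $t=0,\dots,L-1$, skipping $t=0$ if $n\le N_1$. Here $(a^t,b^t)$ are the current weights and $n_t$ is the larger of the two current numbers of atoms.
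\begin{enumerate}
\item If $t=0$, let $A_t$ be the all-ones matrix and $(f,g)=(\log a,\log b)$. Otherwise let $A_t=K_\theta$ on the current points, with $r_t=\lceil12\psi2^t\log(40Ln_t^2)\rceil$ fresh features, and obtain $(f,g)$ from Proposition~\ref{prop:solver} with accuracy $\eta'$. Set $v_t=\dotp{a^t}f+\dotp{b^t}g$.
\item Apply \eqref{eq:sub} to $A_t[f,g]$ with $N=N_{t+1}$. This gives the next points and their weights $(a^{t+1},b^{t+1})$. Set $v_t'=\Wn(A_t';a^{t+1},b^{t+1})$.
\end{enumerate}
Run Algorithm~\ref{alg:one} on the last measures, with accuracy $\delta/4$ and failure probability $1/20$, to obtain $\widehat W_L$. Return $\widehat W_L+\ve\sum_t(v_t-v_t')$.
\end{algo}

\paragraph{Gaussian kernel.}
Let $c(x,y)=\|x-y\|^2$ on the ball of radius $R$ about the origin in $\RR^d$. The family of features constructed in \cite{sc} can be written, for $t>1$, as
\[
\varphi(x,u)=t^{d/4}\exp\Big(-\frac{2\|x-u\|^2}{\ve}+\frac{2\|u\|^2}{t\ve}\Big),\qquad\rho=\mathcal N\Big(0,\frac{t\ve}8\mathrm{Id}\Big).
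\]
With $z=(x+y)/2$,
\[
\frac{\varphi(x,u)\varphi(y,u)}{k(x,y)}=t^{d/2}e^{\frac4\ve(\|u\|^2/t-\|u-z\|^2)}\le t^{d/2}e^{4R^2/(\ve(t-1))}.
\]
Taking $t=1+8R^2/(\ve d)$, Theorem~\ref{thm:main} applies with $\psi=(et)^{d/2}$ and $\Lambda=\max\{\ve,4R^2\}$.

\subsection{Lower bounds}
A \emph{feature algorithm} is given the points, the weights and the parameters. It may draw $u_1,u_2,\dots$ from $\rho$, which it handles as labels, and ask for $\varphi(x,u_l)$ at any point $x$ and any label drawn so far. It may be randomized and adaptive, and its computation is unrestricted. It learns about the kernel only through the answers. Our algorithms and those in \cite[\S3.2]{sc} are of this kind. See Appendix~\ref{app:lower} for the proof of the next theorem.

\begin{thm}\label{thm:lower}
Let $n\ge1$, $\psi\ge5$, $\Lambda\ge\ve$ and $0<\delta\le\ve/1080$. Suppose that a feature algorithm makes at most $T$ evaluations and succeeds with probability at least $2/3$ on every instance with these parameters and $p=2$.
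\begin{enumerate}
\item[(i)] If its task is to return $\delta$-optimal potentials, then $T=\Omega(n\psi\ve/\delta)$.
\item[(ii)] If its task is to return $\We$ within $\delta$, then $T=\Omega(\min\{n\psi+\psi\ve^2/\delta^2,\ \psi\Lambda^2/\delta^2\})$.
\end{enumerate}
\end{thm}

The bound in (ii) is at least $\Omega(\psi\ve^2/\delta^2)$. Hence Theorem~\ref{thm:main}(i) is optimal up to the factors hidden in $\OO^*$. The hard features are locally constant in $x$, so the differentiability assumption of \cite{sc} does not help.

\begin{rmq}[A single kernel is not enough]\label{rmq:plugin}
The proof also shows that any estimator of the value based only on the factors of one matrix $K_\theta$ needs $r=\Omega(\psi\ve^2/\delta^2)$. These factors have $\Omega(n\psi\ve^2/\delta^2)$ entries. Theorem~\ref{thm:main}(i) is smaller than this by a factor of about $\min\{n,\ve/\delta\}$.
\end{rmq}

\paragraph{Discussion.}
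For the value alone, our bounds on feature evaluations match for each fixed $\psi\ge5$. They also match in $\psi$ when $\psi^3\ve^2/\delta^2\le n\le\Lambda^2/\delta^2$. We have not determined the right power of $\psi$ in the other regimes. The lower bounds do not constrain methods that exploit a particular kernel, such as the Nystr\"om method for the Gaussian kernel in low dimension. Our results are theoretical, and the flow algorithm we invoke is not practical. Proposition~\ref{prop:second} holds for any solver, so the saving in features is also available to Sinkhorn's algorithm.

\appendix
\section*{Supplementary materials}
\paragraph{Outline.}
Appendix~\ref{app:solver} constructs the solver for factored kernels. Appendix~\ref{app:approx} proves the approximation results and Theorem~\ref{thm:main}. Appendix~\ref{app:lower} proves the lower bounds.

\section{Scaling via Minimum-Cost Flow}\label{app:solver}
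We use the following theorem as a black box.

\begin{thm}[{\cite[Theorem 1.1]{brand}}]\label{thm:flow}
Consider a graph with $m$ arcs, integral demands and capacities bounded by $U$, and integral costs bounded by $U'$ in absolute value. An exact minimum-cost flow can be computed deterministically in time $m^{1+o(1)}\log U\log U'$.
\end{thm}

We also need a standard bound on potentials.

\begin{lemma}\label{lem:osc}
Let $\osc(\log A)\le Q$ and $P=A[f,g]\in\Pi(a,b)$. Then $\osc(f-\log a)\le Q$, $\osc(g-\log b)\le Q$, and $|\log(P_{ij}/(a_ib_j))|\le2Q$ for all $i,j$.
\end{lemma}
\begin{proof}
The identity $f_i-\log a_i=-\log\sum_jA_{ij}e^{g_j}$ gives the first bound, and the second is symmetric. For fixed $i$, the function $j\mapsto\log(P_{ij}/(a_ib_j))$ therefore has oscillation at most $2Q$. Its exponential has mean one under $b$, which gives the third bound.
\end{proof}

\subsection{A separable model of the dual objective}
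Let $A=\xi^T\zeta$ and let $A[f,g]$ have mass one. Let $V$ be the disjoint union of the rows $i$, the features $l$ and the columns $j$. Let $E$ consist of all arcs $(i,l)$ and $(l,j)$. Define
\[
\pi_{ilj}=e^{f_i}\xi_{li}\zeta_{lj}e^{g_j},\qquad w_{il}=\sum_j\pi_{ilj},\qquad w_{lj}=\sum_i\pi_{ilj},\qquad w_l=\sum_{ij}\pi_{ilj}.
\]
All the $w$'s can be computed in $\OO(nr)$ operations. They satisfy $\sum_{e\in E}w_e=2$ and $\pi_{ilj}=w_{il}w_{lj}/w_l$. Let $\chi\in\RR^V$ equal $a$ on rows, $0$ on features and $-b$ on columns. For $h\in\RR^V$ and an arc $e=(v,v')$, write $t_e=h_v-h_{v'}$. Put
\[
F(h)=\sum_{ilj}\pi_{ilj}(e^{h_i-h_j}-1)-\dotp\chi h,\qquad G(h)=\sum_{e\in E}w_e(e^{t_e}-1)-\dotp\chi h.
\]
The update $f_i\gets f_i+h_i$, $g_j\gets g_j-h_j$ changes the gap $\mathcal E=\Wn(A)-D_A(f,g)$ by exactly $F(h)$.

\begin{lemma}\label{lem:sandwich}
For every $h$ we have $F(h/2)\le G(h)/2$. There is also an $h'$ with $\|h'\|_\infty\le\|h\|_\infty$ and $G(h')=F(h)$.
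\end{lemma}
\begin{proof}
For the first claim, sum $e^{(t_{il}+t_{lj})/2}\le(e^{t_{il}}+e^{t_{lj}})/2$ against $\pi$. For the second, keep $h$ on rows and columns and set $e^{h'_l}=\sum_iw_{il}e^{h_i}/w_l$. Then $\sum_iw_{il}(e^{h_i-h'_l}-1)=0$, while $\sum_jw_{lj}(e^{h'_l-h_j}-1)=\sum_{ij}\pi_{ilj}(e^{h_i-h_j}-1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:solver}}
In this subsection $Q$ and $\eta$ are as in the proposition. Suppose that some optimal pair is within $B$ of $(f,g)$ in $\|\cdot\|_\infty$, where $B\ge1$ is a power of two. Let $\iota\le1$ be a power of two, chosen below.

\paragraph{A piecewise linear model.}
Piecewise linear approximation of separable objectives is classical \cite{hs}. Here a geometric grid suffices. Let $\mathcal B=\{\pm\iota2^k:k\ge0\}\cap[-2B,2B]$. Let $[z]$ denote $z$ rounded toward zero to $\mathcal B\cup\{0\}$, and put $\gamma(t)=\int_0^te^{[z]}dz$. For $\iota\le|z|\le2B$ the number $[z]$ lies between $z/2$ and $z$. For $|z|<\iota$ it is zero. Treating the two signs of $t$ separately gives
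\[
2(e^{t/2}-1)-\iota\le\gamma(t)\le e^t-1\qquad(|t|\le2B).
\]
Hence $\widetilde G(h)=\sum_ew_e\gamma(t_e)-\dotp\chi h$ satisfies
\begin{equation}\label{eq:pl}
2G(h/2)-2\iota\le\widetilde G(h)\le G(h)\qquad(\|h\|_\infty\le B).
\end{equation}
The function $\gamma$ is convex and increasing, with slope one near zero. So on $[-2B,2B]$,
\[
\gamma(t)=\gamma(-2B)+\sum_{\beta\in\mathcal B}\kappa_\beta(t-\beta)_+,\qquad\kappa_\beta\ge0,\qquad\sum_{\beta<0}\kappa_\beta=1.
\]
Round $w_e\kappa_\beta$ and $\chi_v$ toward zero to multiples $c_{e\beta}$ and $\chi'_v$ of $\iota$, and put
\[
\Phi(h)=\sum_{e,\beta}c_{e\beta}(t_e-\beta)_+-\dotp{\chi'}h,\qquad m=|E||\mathcal B|+2|V|.
\]
On the box $\|h\|_\infty\le B$, the difference $\Phi-\widetilde G$ is within $4B\iota m$ of a constant. By Lemma~\ref{lem:sandwich} and \eqref{eq:pl}, the minimum of $\widetilde G$ on the box is at most $-\mathcal E$. So a minimizer $h$ of $\Phi$ on the box has $\widetilde G(h)\le-\mathcal E+8B\iota m$, and
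\begin{equation}\label{eq:progress}
F(h/4)\le\tfrac12G(h/2)\le\tfrac14\big(\widetilde G(h)+2\iota\big)\le-\mathcal E/4+3B\iota m.
\end{equation}

\paragraph{Minimizing $\Phi$.}
Add a vertex $o$. Give each $v\in V$ the supply $\chi'_v$, and give $o$ the supply $-\sum_v\chi'_v$. For each $(e,\beta)$ create a copy of $e$ with capacity $c_{e\beta}$ and cost $\beta$. Join each $v\in V$ to $o$ in both directions, with infinite capacity and cost $B$. This network has $m$ arcs and is feasible.

The total positive supply is at most one, and the arcs of negative cost have total capacity at most two. Decompose any feasible flow into paths and cycles, and discard the cycles of nonnegative cost. What remains is at most three on every arc. We may therefore cap all capacities at three without changing the optimal cost. After multiplying the data by $1/\iota$, Theorem~\ref{thm:flow} gives a flow $x$ that is optimal for the uncapped network.

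The residual graph of $x$ in the uncapped network has no negative cycle. Let $h_v$ be the distance from $v$ to $o$ in this graph. Then $h_o=0$ and $\|h\|_\infty\le B$. Moreover, the difference of $h$ along an arc is at most its cost if the arc is unsaturated, and at least its cost if the arc carries flow. Take any $h'$ in the box, with $h'_o=0$ and differences $t'$. Conservation gives $\dotp{\chi'}{h'}=\sum_\alpha x_\alpha t'_\alpha$, where $\alpha$ runs over all arcs. Hence
\[
\Phi(h')\ge\sum_{e,\beta}x_{e\beta}(t'_e-\beta)-\sum_\alpha x_\alpha t'_\alpha\ge-\mathrm{cost}(x).
\]
Both inequalities are equalities for $h'=h$, so $h$ minimizes $\Phi$ on the box.

A second call to Theorem~\ref{thm:flow} computes $h$. Give every residual arc capacity $|V|$ and send one unit from each $v\in V$ to $o$. The cost of such a flow is $\sum_vh_v$ plus the flow-weighted sum of the reduced costs, which are nonnegative. A shortest-path tree makes the second term zero. Thus an optimal flow uses only arcs whose cost equals the difference of $h$. Every vertex reaches $o$ along used arcs, so a backward search from $o$ recovers $h$.

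\paragraph{The iteration.}
Start from $f=\log a$ and $g=\log b-\log(a^TAb)$. Then $A[f,g]$ has mass one. Testing the primal problem with $ab^T$ gives $\mathcal E\le\log(a^TAb)-\dotp{ab^T}{\log A}\le Q$. Let $(f^*,g^*)$ be the optimal pair with $f_1^*=\log a_1$. Lemma~\ref{lem:osc} gives $\|f^*-f\|_\infty\le Q$. It follows that $g^*_j-g_j=\log(a^TAb/\sum_iA_{ij}e^{f_i^*})$ lies in $[-2Q,2Q]$. So we can start with $B$ equal to the least power of two that is at least $2Q$.

In each round, compute $h$ and update by $h/4$. Then shift $f$ by the constant that restores mass one. This constant maximizes $D_A$ among all shifts, and its absolute value is at most $B/2$. The distance to $(f^*,g^*)$ is now at most $2B$, so we double $B$.

Perform $S=\lceil4\log(2Q/\eta)\rceil$ rounds and let $\ell=\log(3nrQ/\eta)$. Throughout, $\log B=\OO(\ell)$ and $m=\OO(nr\log(2B/\iota))$. We can thus choose $\iota$ with $\log(1/\iota)=\OO(\ell)$ and $3B\iota m\le\eta/8$ in every round. By \eqref{eq:progress}, the final gap is at most $(3/4)^SQ+\eta/2\le\eta$. Each round solves two flow problems with $\OO(nr\ell)$ arcs and integers of $\OO(\ell)$ bits. Capacities above four need not be rounded, since those arcs are capped and remain unsaturated in the uncapped network. Every other rounding takes $\OO(\ell)$ comparisons. This gives the stated running time. \qed

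\section{Approximation via Positive Random Features}\label{app:approx}
Each ratio $\varphi(x_i,u)\varphi(y_j,u)/K_{ij}$ lies in $[0,\psi]$ and has mean one. For $0<s\le1$, a relative error of at most $s/2$ gives a logarithmic error of at most $s$. The multiplicative Chernoff bound and a union bound therefore give
\begin{equation}\label{eq:chernoff}
\mathbb P\big(\|\log(K_\theta/K)\|_\infty>s\big)\le2n^2\exp\Big(-\frac{rs^2}{12\psi}\Big).
\end{equation}
Outside this event $\osc(\log K_\theta)\le Q$, so Proposition~\ref{prop:solver} applies. If a call to the solver exceeds its time bound, we stop the run with an arbitrary answer. The operation counts then hold on every outcome.

\subsection{Proof of Proposition~\ref{prop:second}}\label{app:second}
Throughout Appendix~\ref{app:approx} we write $\sigma=\log(A/K)$. The next lemma is a form of the known stability of the plan with respect to the cost; compare \cite[Proposition 3.12]{en}.

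\begin{lemma}\label{lem:plan}
Let $\|\sigma\|_\infty\le s$ and $\Delta=\sum_{ij}(P_A-P_K)_{ij}^2/(P_A+P_K)_{ij}$. Then $\|P_A-P_K\|_1\le\sqrt{2\Delta}\le s$.
\end{lemma}
\begin{proof}
The first inequality is Cauchy--Schwarz. The matrix $\log(P_A/P_K)-\sigma$ is a sum of a row term and a column term, so it is orthogonal to $P_A-P_K$. Using $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$, we get
\[
2\Delta\le\dotp{P_A-P_K}{\log(P_A/P_K)}=\dotp{P_A-P_K}\sigma\le s\sqrt{2\Delta}.\qedhere
\]
\end{proof}

Testing the primal problem for $K$ with $P_A$ gives $\Wn(K)\le\Wn(A)+\dotp{P_A}\sigma$. Since $M$ has mass one and $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
D_K(f,g)=D_A(f,g)+1-\dotp M{e^{-\sigma}}\ge\Wn(A)-\eta'+\dotp M\sigma-s^2.
\]
By \eqref{eq:gap} and Pinsker's inequality, $\|P_A-M\|_1\le\sqrt{2\eta'}$. Hence
\[
\Wn(K)-D_K(f,g)\le\eta'+s^2+s\sqrt{2\eta'}\le2\eta'+\tfrac32s^2.
\]
Finally, by Lemma~\ref{lem:plan},
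\[
\kl(P_K\|M)=\Wn(K)-\dotp{P_K}\sigma-D_A(f,g)\le\eta'+\dotp{P_A-P_K}\sigma\le\eta'+s^2.
\]
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}
Let $s^2=\eta/6$. By \eqref{eq:chernoff}, $\|\sigma\|_\infty\le s$ with probability at least $1-\tau/3$. Condition on features for which this holds. Proposition~\ref{prop:second} gives
\[
0\le\Wn(K)-D_K(f,g)\le\eta/2,\qquad\kl(P_K\|M)\le\eta.
\]
It remains to show that $\widehat Z$ is within $\eta/2$ of $\dotp M{e^{-\sigma}}$, which is the mass of $K[f,g]$.

Let $Y=N^{-1}\sum_k\exp(-\sigma_{I_kJ_k})$. Its summands are independent, have mean $\dotp M{e^{-\sigma}}$, and lie in an interval of length at most $3s$. By Hoeffding's inequality,
\[
\mathbb P\big(|Y-\dotp M{e^{-\sigma}}|>\eta/4\big)\le2e^{-N\eta/12}\le\tau/3.
\]
Given the pairs, $\widehat Z$ has mean $Y$ and is an average of $Nr$ independent variables. Because $e^s\le2$, each lies in $[0,2\psi]$ and has second moment at most $4\psi$. By Bernstein's inequality,
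\[
\mathbb P\big(|\widehat Z-Y|>\eta/4\big)\le2\exp\Big(-\frac{Nr\eta^2}{144\psi}\Big)\le2e^{-N\eta/2}\le\tau/3.
\]
This proves correctness.

To sample from $M$, draw $l$ with probability $w_l$, and then draw $i$ and $j$ independently with probabilities $w_{il}/w_l$ and $w_{lj}/w_l$. With alias tables this takes $\OO(nr)$ preprocessing and $\OO(1)$ operations per pair. Evaluating $A_{I_kJ_k}$ and $\widehat K_k$ costs $\OO(r)$. The total is $\OO^*(nr)+\OO(Nr)$, as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:sub}}\label{app:sub}
In this subsection we write $(a,b)$ for the marginals of $M$. Then $M=P_A$, and we put $P=P_K$. We first draw two consequences of Assumption~\ref{ass} that do not involve the range of the cost.

\begin{lemma}\label{lem:density}
In both cases of Proposition~\ref{prop:sub},
\[
\sum_i\max_j\frac{M_{ij}+P_{ij}}{b_j}\le9\psi,\qquad\sum_j\max_i\frac{M_{ij}+P_{ij}}{a_i}\le9\psi.
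\]
\end{lemma}
\begin{proof}
For any vector $f$, put $S(u)=\sum_ie^{f_i}\varphi(x_i,u)$ and $Z_j=\sum_ie^{f_i}K_{ij}$. Assumption~\ref{ass} gives $S(u)\varphi(y_j,u)\le\psi Z_j$. Therefore
\[
\frac{e^{f_i}K_{ij}}{Z_j}\le\psi\int\frac{e^{f_i}\varphi(x_i,u)}{S(u)}\,d\rho(u).
\]
The right side does not depend on $j$, and its sum over $i$ is $\psi$. If $f$ is the row potential of $P$, the left side is $P_{ij}/b_j$. If $f$ is the row potential of $M$, the left side is at least $e^{-2}M_{ij}/b_j$ in case (a). In case (b), $M_{ij}/b_j=a_i$. The first bound follows from $1+e^2<9$, and the second is symmetric.
\end{proof}

The next lemma is a uniform stability bound. Such bounds are known under other hypotheses \cite{dlp}, and level sets of scaling factors are also used in \cite{he2}.

\begin{lemma}\label{lem:sup}
In both cases, $\|\log(P/M)\|_\infty\le H$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:osc}, applied to $A$ and to $K$, gives the bound $4Q$. We prove the bound $122\psi$ in case (a). Write $P_{ij}=M_{ij}e^{f_i-g_j-\sigma_{ij}}$, where $|\sigma_{ij}|\le1$, and suppose that $\osc(g)\ge120\psi$.

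Then $[\min g,\max g]$ contains $\lfloor20\psi\rfloor\ge19\psi$ disjoint open intervals of length six. By Lemma~\ref{lem:density}, one of them, with center $z$, has the following property: the set $J=\{j:|g_j-z|<3\}$ satisfies
\[
\lambda_i:=\sum_{j\in J}\frac{M_{ij}+P_{ij}}{a_i}\le\frac9{19}<\frac12\qquad\text{for every }i.
\]
The set $U=\{j:g_j>z\}$ and its complement are nonempty. Since $M$ and $P$ have the same row sums,
\[
R_i:=\sum_{j\in U}(M_{ij}-P_{ij})=\sum_{j\notin U}(P_{ij}-M_{ij}).
\]
If $f_i<z-1$, every term of the first sum is positive. If $f_i>z+1$, every term of the second is positive. If $|f_i-z|\le1$ and $j\notin J$, then $P_{ij}\le M_{ij}/e$ for $j\in U$ and $P_{ij}\ge eM_{ij}$ for $j\notin U$. The corresponding term is thus at least $(M_{ij}+P_{ij})/3$. Adding the two sums gives
\[
2R_i/a_i\ge(2-\lambda_i)/3-\lambda_i>0.
\]
So $R_i>0$ for every $i$. But $\sum_iR_i=0$, because $M$ and $P$ have the same column sums. This contradiction shows that $\osc(g)<120\psi$.

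Consequently $\log(P/M)$ has oscillation at most $120\psi+2$ on each row. Equality of the row sums forces it to take a nonnegative and a nonpositive value on that row, which proves the bound.
\end{proof}

In case (b), changing the constant value of $A$ shifts $\Gamma$ and $\Gamma'$ equally, so we may take this value to be $K_{11}$. In both cases we then have
\begin{equation}\label{eq:both}
\|\sigma\|_\infty\le Hs\le H,\qquad\sqrt\Delta\le2s,
\end{equation}
where the second bound uses Lemma~\ref{lem:plan} in case (a) and $\Delta\le2$ in case (b).

\paragraph{Sampling estimates.}
Let $\bar M_{ij}=M_{ij}/(a_ib_j)$, $\bar P_{ij}=P_{ij}/(a_ib_j)$ and $\omega=\bar M+\bar P$. For a matrix $q$ define
\[
\|q\|_*^2=\sum_{ij}a_ib_j\frac{q_{ij}^2}{\omega_{ij}},\qquad q_{i\bullet}=\sum_jb_jq_{ij},\qquad\widehat q=\frac1{N^2}\sum_{kl}q_{I_kJ_l}.
\]
Note that $\|\bar M\|_*\le1$ and $\|\bar M-\bar P\|_*=\sqrt\Delta$. For fixed $i$, the variance of $N^{-1}\sum_lq_{iJ_l}$ is at most $N^{-1}(\max_j\omega_{ij})\sum_jb_jq_{ij}^2/\omega_{ij}$. Cauchy--Schwarz over $i\sim a$ and Lemma~\ref{lem:density} give
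\begin{equation}\label{eq:row}
\EE\,\frac1N\sum_k\Big|\frac1N\sum_lq_{I_kJ_l}-q_{I_k\bullet}\Big|\le3\sqrt{\psi/N}\,\|q\|_*.
\end{equation}
The same holds with rows and columns exchanged. Since $\sum_jb_j\omega_{ij}=2$, we also have $\sum_ia_iq_{i\bullet}^2\le2\|q\|_*^2$. This bounds the variance of $N^{-1}\sum_kq_{I_k\bullet}$, and with \eqref{eq:row} it gives
\begin{equation}\label{eq:mean}
\EE|\widehat q-\EE\widehat q|\le5\sqrt{\psi/N}\,\|q\|_*.
\end{equation}

\paragraph{Comparison of the dual problems.}
Following \cite{rs,stromme}, we bound the sampled dual objective by its tangent at the unsampled optimizer. Call a matrix \emph{additive} if it has the form $(f_i+g_j)_{ij}$. Shifting the dual variables for $K$ by the potentials of $M$ gives
\[
\Gamma=\max_{h\text{ additive}}\dotp M{h+1-e^{h-\sigma}}.
\]
The maximizer is $h=\sigma+\log(P/M)$, and $\|h\|_\infty\le2H$ by Lemma~\ref{lem:sup}. We use the same letters for the restrictions of $h$ and $\sigma$ to the sample. Since $\widehat M/Z$ is a scaling of $A'$ with marginals $(a',b')$, the same argument gives
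\[
Z\Gamma'=\max_{h'\text{ additive}}\Psi(h'),\qquad\Psi(h')=\dotp{\widehat M}{h'+1-e^{h'-\sigma}}.
\]
The matrices $K'$ and $A'$ satisfy the same hypotheses as $K$ and $A$. So the maximizer $h'$ also has $\|h'\|_\infty\le2H$, for every sample.

Let $\widehat P_{kl}=N^{-2}\bar P_{I_kJ_l}$. The gradient of the concave function $\Psi$ at $h$ is $\widehat M-\widehat P$. Write $(h'-h)_{kl}=f_k+g_l$ with $\max f=-\min f$. Then $\|f\|_\infty$ and $\|g\|_\infty$ are at most $\|h'-h\|_\infty\le4H$, and hence
\[
0\le Z\Gamma'-\Psi(h)\le4H\big(\|(\widehat M-\widehat P)\mathbf 1\|_1+\|(\widehat M-\widehat P)^T\mathbf 1\|_1\big).
\]
The weighted row and column means of $\bar M-\bar P$ vanish. By \eqref{eq:row} and \eqref{eq:both},
\[
\EE|Z\Gamma'-\Psi(h)|\le48Hs\sqrt{\psi/N}.
\]

Next, $\Psi(h)=\widehat q$ for $q=\bar Mh+\bar M-\bar P$, with the product taken entrywise, and $\EE\widehat q=\Gamma$. The inequality $|t|\le(1+|t|)|e^t-1|$ at $t=\log(P_{ij}/M_{ij})$ gives
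\[
|q|\le Hs\,\bar M+(2+H)|\bar M-\bar P|.
\]
Since $H\ge2$, this implies $\|q\|_*\le5Hs$. By \eqref{eq:mean}, $\EE|\Psi(h)-\Gamma|\le25Hs\sqrt{\psi/N}$.

Finally, $|\Gamma'|\le\|\sigma\|_\infty\le Hs$. Applying \eqref{eq:mean} to $\bar M$ gives $\EE|(Z-1)\Gamma'|\le5Hs\sqrt{\psi/N}$. The three bounds sum to $78Hs\sqrt{\psi/N}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
The solver matches the marginals only approximately. The following lemma controls the effect of this.

\begin{lemma}\label{lem:marg}
Let $\log A$ and $\log K$ have oscillation at most $Q$, and put $\Gamma(a,b)=\Wn(K;a,b)-\Wn(A;a,b)$. For positive probability vectors,
\[
|\Gamma(a,b)-\Gamma(\bar a,\bar b)|\le Q\big(\|a-\bar a\|_1+\|b-\bar b\|_1\big).
\]
\end{lemma}
\begin{proof}
Move along the segment from $(a,b)$ to $(\bar a,\bar b)$. By the dual formula, both values are convex in the parameter of the segment. Each has the subgradient $\dotp{\bar a-a}f+\dotp{\bar b-b}g$, where $(f,g)$ is its optimal pair. By Lemma~\ref{lem:osc}, the difference of the two row potentials has oscillation at most $2Q$, and so does the difference of the column potentials. Since $\bar a-a$ and $\bar b-b$ sum to zero, the two subgradients differ by at most the claimed bound. Integrating proves the lemma.
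\end{proof}

\paragraph{Accuracy.}
Call level $t\ge1$ \emph{good} if $\|\log(A_t/K)\|_\infty\le s_t$ on its points. Level zero is always good. By \eqref{eq:chernoff}, all levels are good with probability at least $19/20$.

Let $e_t$ be the error $|\Gamma'-\Gamma|$ of the subsampling at level $t$ if all levels up to $t$ are good, and zero otherwise. Apply Proposition~\ref{prop:sub} conditionally on everything that precedes this subsampling. It gives $\EE e_t\le\eta/(20L)$. By Markov's inequality, $\sum_te_t\le\eta/2$ with probability at least $9/10$.

Suppose that all levels are good. Let $V_t$ be the value $\Wn$ of the true kernel on the measures at level $t$. We have $|v_t-\Wn(A_t;a^t,b^t)|\le\eta'$. By \eqref{eq:gap} and Pinsker's inequality, each marginal of $A_t[f,g]$ is within $\sqrt{2\eta'}$ of its target in $\ell_1$. Lemma~\ref{lem:marg} gives
\[
|(V_t-v_t)-(V_{t+1}-v'_t)|\le\eta'+2Q\sqrt{2\eta'}+e_t\le\frac\eta{4L}+e_t.
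\]
Sum over the levels and add the error of the final call. With probability at least $1-\frac1{20}-\frac1{10}-\frac1{20}=\frac45$, the output is within $\ve(\eta/4+\eta/2+\eta/4)=\delta$ of $\We$. The median of $\OO(\log(2/\tau))$ independent runs fails with probability at most $\tau$.

\paragraph{Running time.}
The entropies of $a,b$ and their alias tables are computed once, in $\OO(n)$ operations. Level zero, if it is performed, then costs $\OO(N_1)$. The solver at level one costs
\[
\OO^*(\psi\min\{n,N_1\})=\OO^*\big(\psi\min\{n,\psi Q^2/\eta^2\}\big).
\]
The solver at level $t\ge2$ costs $\OO^*(N_tr_t)$. At each level $t\ge1$, the new weights and $v'_t$ are obtained from the factors of $A'_t$ in $\OO(N_{t+1}r_t)$ operations. In both products the factors $2^t$ and $2^{-t}$ cancel, so these costs are $\OO^*(\psi^2H_1^2/\eta^2)$.

Because $s_{L-1}^2\le\eta$, the last measures have $\OO(L^2\psi H_1^2/\eta)$ atoms. By part (i), the final call also costs $\OO^*(\psi^2H_1^2/\eta^2)$. The total is
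\[
\OO^*\Big(\psi\min\Big\{n,\frac{\psi Q^2}{\eta^2}\Big\}+\frac{\psi^2\min\{Q,\psi\}^2}{\eta^2}\Big).
\]
Since $Q/\eta\le3\Lambda/\delta$, this implies both bounds in the theorem. \qed

\section{Lower Bounds: Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We reduce to problems about biased coins and use the methods of Le Cam and Assouad \cite{tsybakov}.

\paragraph{The instances.}
Take uniform weights on $m\le n$ atoms on each side. Let $u$ encode independent bits $B_i(u)\sim\mathrm{Bernoulli}(\pi_i)$ for $1\le i\le m$. Each $\pi_i$ is either at least $1/\psi$ or zero, and in the latter case $B_i\equiv0$. For $0<\kappa\le1$ put
\[
\varphi(x_i,u)=(B_i(u)+\kappa,\ 1),\qquad\varphi(y_j,u)=(1,\ \kappa).
\]
Let $\mathcal X$ be a union of disjoint closed intervals around these points, with $\varphi(\cdot,u)$ constant on each interval.

Then $K_{ij}=k_i:=\pi_i+2\kappa$. For a pair $(x_i,y_j)$, the ratio in Assumption~\ref{ass} is at most $1/\pi_i\le\psi$, or equals one if $\pi_i=0$. For a pair $(x_i,x_{i'})$ the feature product lies in $[1,5]$, and for a pair $(y_j,y_{j'})$ it is constant. So Assumption~\ref{ass} holds on all of $\mathcal X\times\mathcal X$. The optimal plan is uniform, and
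\begin{equation}\label{eq:hard}
\Wn(K)=-2\log m-\frac1m\sum_i\log k_i.
\end{equation}

Each evaluation reveals at most one new flip of one coin. Let $0<\gamma\le1$ and consider the biases $1/\psi$ and $(1+\gamma)/\psi$. By the $\chi^2$ bound and $\psi\ge5$, the relative entropy between single flips with these biases is at most $2\gamma^2/\psi$, in either order. With $\kappa=1/(2\psi)$, the two values of $\log k_i$ differ by $\log(1+\gamma/2)\in[\gamma/3,1]$. Instances built from these two biases therefore have $\osc(C)\le\ve\le\Lambda$.

\paragraph{Potentials.}
Take $m=n$, $\kappa=1/(2\psi)$ and $\gamma^2=1080\eta$. Let $\pi_i=(1+\gamma\omega_i)/\psi$, with $\omega$ uniform in $\{0,1\}^n$. Given an output $(f,g)$, define
\[
\ell_i=-\log n-f_i-\log\sum_je^{g_j},\qquad z_i=\log k_i-\ell_i.
\]
Jensen's inequality gives $n^{-1}\sum_jg_j\le\log\sum_je^{g_j}-\log n$. With \eqref{eq:hard} this yields
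\[
\Wn(K)-D_K(f,g)\ge\frac1n\sum_i(e^{z_i}-1-z_i).
\]
Guess $\omega_i$ according to which of the two possible values of $\log k_i$ is closer to $\ell_i$. A wrong guess implies $|z_i|\ge\gamma/6$. The function $e^z-1-z$ is monotone on each side of zero and is at least $z^2/3$ on $[-1,1]$. So each wrong guess contributes at least $\gamma^2/108=10\eta$ to the sum. When the algorithm succeeds, at most a tenth of the guesses are therefore wrong. The expected fraction of wrong guesses is at most $\frac13+\frac23\cdot\frac1{10}=\frac25$.

Let $T_i$ be the number of flips of coin $i$. Compare the laws of the transcript under $\omega$ and under $\omega$ with bit $i$ changed. By the chain rule and Pinsker's inequality, their total variation distance is at most $(\gamma^2\EE_\omega T_i/\psi)^{1/2}$. Average over $\omega$ and $i$, using Jensen's inequality and $\sum_iT_i\le T$. The expected fraction of wrong guesses is at least
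\[
\frac12\Big(1-\sqrt{\frac{\gamma^2T}{n\psi}}\Big).
\]
Hence $T\ge n\psi/(25\gamma^2)$, which proves (i).

\paragraph{Value: one coin.}
Take $m=1$, $\kappa=1/(2\psi)$ and $\gamma=9\eta$. By \eqref{eq:hard}, the two biases give values of $\We$ at least $3\delta$ apart. A successful algorithm thus produces transcripts at total variation distance at least $1/3$. This distance is at most $(\gamma^2T/\psi)^{1/2}$, so
\begin{equation}\label{eq:lb1}
T=\Omega(\psi/\eta^2).
\end{equation}
The same argument applies to $n$ points $x_i$ in one interval, which share a single coin. The factors of $K_\theta$ are then a function of $r$ flips. This proves Remark~\ref{rmq:plugin}.

\paragraph{Value: many coins.}
We show that
\begin{equation}\label{eq:lb2}
T=\Omega\big(\psi\min\{n,\Lambda^2/\delta^2\}\big).
\end{equation}
Let $m=\min\{n,\lfloor\Lambda^2/(100\delta^2)\rfloor\}$. If $m$ is below a universal constant, \eqref{eq:lb2} follows from \eqref{eq:lb1}, so assume that $m$ is large. Take $\pi_i=\omega_i/\psi$ with $\omega$ uniform in $\{0,1\}^m$, and $\kappa=1/(2\psi(e^{\Lambda/\ve}-1))$. The two values of $\log k_i$ differ by $\Lambda/\ve$, so $\osc(C)\le\Lambda$. By \eqref{eq:hard}, a successful algorithm estimates $\sum_i\omega_i$ within $m\delta/\Lambda\le\sqrt m/10$.

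Suppose that $T\le m\psi/100$. At most $m/50$ coins are flipped more than $\psi/2$ times. The expected number of ones observed is at most $m/100$. So, with probability at least $9/10$, at most $m/10$ coins show a one.

Fix a transcript in this event. Its likelihood factorizes over the coins, so the bits $\omega_i$ are independent under the posterior. At least $0.88m$ coins have shown only zeros in at most $\psi/2$ flips. Each of them has posterior odds $(1-1/\psi)^{T_i}\in[1/2,1]$, and hence posterior variance at least $2/9$. Thus $\sum_i\omega_i$ has posterior variance at least $m/6$. By the Berry--Esseen theorem for independent bounded summands, any interval of length $\sqrt m/5$ has posterior probability at most
\[
\frac{\sqrt m/5}{\sqrt{2\pi m/6}}+\OO(m^{-1/2})\le\frac12.
\]
The algorithm therefore succeeds with probability at most $\frac1{10}+\frac12<\frac23$, a contradiction. This proves \eqref{eq:lb2}. Together, \eqref{eq:lb1} and \eqref{eq:lb2} give (ii). \qed

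\end{document}
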